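# Exact Example Counts for Lossless Dataset Distillation in Deep Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many synthetic examples must be learned to reproduce a deep network exactly. Take a tanh network of any depth with $P$ parameters, $d$ inputs, $k\le d$ outputs and hidden widths above $d+k$. Start it from $K$ generic initializations and set $n_*=\lceil KP/(d+k)\rceil$. Fewer than $n_*$ learned examples reach only a null set of weights, however long gradient descent runs. Conversely, $n_*$ learned examples, joined by $n_*$ auxiliary ones, reach any $K$ target networks in one step. Distilling a generic dataset of size $N$ therefore costs exactly $\min\{N,n_*\}$ learned examples. For one initialization, scalar outputs and prescribed labels, the threshold is $P/d$, for all step sizes and training lengths. Below it, no other dataset of equal or smaller size produces the same weights. The proofs combine the Ax–Schanuel theorem with the symmetries of the network.

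## 1 Introduction

Dataset distillation replaces a training set by a few synthetic examples that lead training to the same model (Wang et al., 2018; Zhao et al., 2021). Its basic theoretical question is how few. Size guarantees exist for linear and kernel regression, where the trained predictor has a closed form. For a deep network with all layers trained, we know of no guarantee close to the counting bound.

That bound is simple. An example carries $d+k$ numbers, so setting $P$ weights takes at least $P/(d+k)$ examples. Fixing the inputs and solving for the labels cannot do better than $P/k$. To close the gap, each coordinate of each example must move the weights in a new direction, and this fails for some architectures (Example E.1).

Our starting point is an idea from the analysis of physics-informed networks by Lyu (2026). There, analyticity in the neuron parameters shows that a tangent kernel built from values and derivatives degenerates only through a constant, structural relation among its rows. Distillation leads to rows of the same kind: changing a label produces a value row, and moving an input produces derivative rows at the same site. Lyu's criterion handles them for sufficiently wide two-layer networks. We need them at every depth and with no spare parameters. We get there by strengthening linear independence of features to algebraic independence:

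$$
\begin{aligned}
&\text{algebraically independent activations}\\
&\quad\Longrightarrow\ \text{every rank defect is carried by a constant, symmetric subspace}\\
&\quad\Longrightarrow\ \text{rank equals the counting bound}
\ \Longrightarrow\ \text{exact example counts}.
\end{aligned}
$$

The paper contributes three results.

- **Exact rank.** The derivative of the trained weights with respect to the data has the largest rank that its dimensions allow (Propositions 3.1 and 3.2).
- **Optimal distillation.** Exactly $n_*$ learned examples are necessary and sufficient to reach all targets. The total, including auxiliary examples, is $2n_*$, and this factor two cannot be lowered in general (Theorem 4.1, Example E.2).
- **Rigidity below the threshold.** With prescribed scalar labels and $nd<P$, the initial and final weights determine the inputs, the labels and the number of steps (Theorem 4.3).

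The appendices contain the remaining proofs and the sharpness examples.

**Related work.** Wang et al. (2018) posed distillation for fixed and random initializations and gave a size bound for linear regression. Izzo and Zou (2023), Maalouf et al. (2023) and Chen et al. (2024) bound distilled sizes for linear and kernel models. Kinoshita et al. (2026) analyze gradient-based distillation of nonlinear tasks with low-dimensional structure. We assume no structure in the task.

Theorem 4.3 also bears on data reconstruction. Haim et al. (2022) suggested the scale $P\approx nd$ heuristically, and Wang, Lee and Lei (2023) asked for the correct width dependence and the role of depth. Iurada et al. (2025) proposed that scale as a law. They proved approximate identification for random features when $P\gg nd$ and the feature span is known. Tansley et al. (2026) give finite-width guarantees for random features. Tansley and Cartis (2026) treat deep networks at stationary points of anchored weight decay, with the first two hidden layers at least as wide as the active training set. Theorem 4.3 counts the parameters of all layers, allows $n$ far above the width, and needs no stationarity.

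We borrow several tools. Counting transcendence degree against rational dimension comes from Ax (1971) and is developed by Kirby (2010). Marcotte and Bruna (2026) apply Ax's theorem to interpolation by attention networks. Comparing poles of tanh networks goes back to Fefferman (1994), and the doubling argument in Theorem 4.1(iii) adapts Blekherman and Teitler (2015).

## 2 Setting

Write $[n]=\{1,\dots,n\}$. "Almost every" refers to Lebesgue measure, so it covers every distribution with a density.

**Definition 2.1 (Network).** Let $L\ge1$, with widths $m_0=d,m_1,\dots,m_L$ and $m_{L+1}=k$. Set
$$
h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\tanh z^l,\qquad f(x)=W^{L+1}h^L .
$$
The number of parameters is $P=m_1d+\sum_{l=1}^L m_l(m_{l+1}+1)$. We consider $K\ge1$ copies of this network, with parameters $\theta=(\theta^1,\dots,\theta^K)\in\mathbb R^{KP}$.

**Definition 2.2 (Training).** Given data $(X,Y)=(x_i,y_i)_{i\in[n]}$, each copy runs full-batch gradient descent on $\frac12\sum_i\|f(x_i)-y_i\|^2$, with step sizes $\eta_0,\eta_1,\ldots>0$. The weights after $T\ge1$ steps are $\Phi_T(\theta,X,Y)\in\mathbb R^{KP}$.

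**Definition 2.3 (Distillation scheme).** A *recipe* consists of an auxiliary dataset, possibly empty, a number of steps, and step sizes. A *scheme* is a countable list of recipes, which may depend on $\theta$ but not on the target. A target $\theta^*\in\mathbb R^{KP}$ is *reachable with $n$ learned examples* if, for some recipe and some $n$ examples, training on these and the auxiliary examples takes $\theta$ to $\theta^*$.

**Definition 2.4 (Pooled gradient).** For $c\in\mathbb R^k$, let $F(x,c;\theta^\kappa)$ be the parameter gradient of $\langle c,f(x;\theta^\kappa)\rangle$, and put
$$
\Psi(\theta,X,C)=\Big(\sum_{i=1}^nF(x_i,c_i;\theta^\kappa)\Big)_{\kappa\in[K]} .
$$
The $W^l$ block of $F$ is $\delta^l(h^{l-1})^\top$ and the $b^l$ block is $\delta^l$. Here, with entrywise products,
$$
\delta^{L+1}=c,\qquad \beta^l=(W^{l+1})^\top\delta^{l+1},\qquad \delta^l=\big(1-(h^l)^2\big)\circ\beta^l .
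$$

**Assumption 2.5 (Label classes).** One of the following holds. In each case $q$ is the number of free coordinates per example.

- **(S) Learned labels.** Here $q=d+k$, $k\le d$, and every hidden width exceeds $q$. In $\Psi$, both $X$ and $C$ vary.
- **(H) Prescribed labels.** Here $q=d$, $K=k=1$, $n\ge2$, $m_L\ge2$, and the labels are nonzero. Either every hidden width exceeds $q$, or $m_1\ge n$. In $\Psi$, only $X$ varies and every $c_i=1$.

## 3 Generic rank from algebraic independence

**Proposition 3.1 (Pooled gradient).** Under (S) or (H), the derivative of $\Psi$ with respect to its $nq$ data coordinates has rank $\min\{KP,nq\}$ almost everywhere.

Under (S) with $K=1$, the transpose of this derivative is the parameter Jacobian of the co-located rows $f_a(x_i)$, $a\in[k]$, and $\langle c_i,\partial_jf(x_i)\rangle$, $j\in[d]$. Their finite-width tangent kernel is thus generically positive definite exactly when $P\ge n(d+k)$.

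**Proposition 3.2 (Training map).** Fix $n$ and $T$.

1. Under (S), for every constant step size outside a countable set, $\partial_{X,Y}\Phi_T$ has rank $\min\{KP,nq\}$ at almost every $(\theta,X,Y)$.
2. Under (H), for all labels and all positive step sizes, $\partial_X\Phi_T$ has rank $\min\{P,nd\}$ at almost every $(\theta,X)$.

## 4 Distillation above and below the threshold

**Theorem 4.1 (Exact example count).** Assume (S) and let $n_*=\lceil KP/(d+k)\rceil$. Fix $\eta>0$ and a nonempty open set $\Omega\subseteq\mathbb R^d$. For almost every $\theta$:

(i) Under any scheme, the targets reachable with fewer than $n_*$ learned examples form a null set.

(ii) One step of size $\eta$ on $n_*$ examples, with no auxiliary data, reaches a set with nonempty interior.

(iii) There are examples $(x_i^0,y_i^0)_{i\in[n_*]}$ with $x^0_i\in\Omega$ that have the following property. For every $\theta^*\in\mathbb R^{KP}$ and every sufficiently large integer $\tau$, one step of size $\eta$ reaches $\theta^*$ using the auxiliary examples $(x_i^0,-\tau y_i^0)$ and $n_*$ learned examples with inputs in $\Omega$.

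*Proof.* For $n<n_*$, the reachable set is a countable union of analytic images of $\mathbb R^{nq}$, and $nq<KP$. This proves (i).

Let $n=n_*$. By Proposition 3.1 and Fubini's theorem, for almost every $\theta$ the derivative of $\Psi=\Psi(\theta,\cdot,\cdot)$ is onto at some $(X^0,Y^0)$ with inputs in $\Omega$. Since $F$ is linear in $c$,
$$
\Phi_1(\theta,X,\tau Y)=\theta+\eta\big[\tau\Psi(X,Y)-E(X)\big],\tag{1}
$$
where $E(X)=\big(\sum_iF(x_i,f(x_i;\theta^\kappa);\theta^\kappa)\big)_\kappa$. For large $\tau$, this map is a submersion at $(X^0,Y^0)$, which proves (ii).

Now add the auxiliary examples and put $s=1/\tau$. The learned examples $(X,\tau Y)$ reach $\theta^*$ exactly when
$$
\Psi(X,Y)-\Psi(X^0,Y^0)=s\big[E(X)+E(X^0)+(\theta^*-\theta)/\eta\big].
$$
At $s=0$ this equation has the regular solution $(X^0,Y^0)$. The implicit function theorem gives a nearby solution for all small $s$. ∎

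The lower bound also holds for targets that come from training.

**Corollary 4.2 (Cost of distilling a dataset).** Assume (S). Fix $N$, $T$, and a constant step size outside a countable set. For almost every $\theta$, every scheme needs at least $\min\{N,n_*\}$ learned examples to reach $\Phi_T(\theta,X,Y)$, for almost every dataset $(X,Y)$ of size $N$. Some scheme attains this number for all such datasets.

*Proof.* For the upper bound, use the dataset itself or Theorem 4.1(iii). For the lower bound, put $r=\min\{KP,Nq\}$. By Proposition 3.2, near almost every dataset some $r$ coordinates of $\Phi_T$ form a submersion. If $n<\min\{N,n_*\}$, then $nq<r$, so the reachable set projects to a null set in those coordinates. Its preimage under a submersion is null. ∎

**Theorem 4.3 (Prescribed labels).** Assume (H). Fix any sequence of positive step sizes and a countable label set $\mathcal Y\subset\mathbb R\setminus\{0\}$. For almost every $(\theta,X)$, the following hold for all $y\in\mathcal Y^n$ and all $T\ge1$.

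(i) If $nd\ge P$, every weight vector near $\Phi_T(\theta,X,y)$ is obtained by moving the inputs alone. The nearby inputs that give the same weights form a manifold of dimension $nd-P$.

(ii) If $nd<P$, let $(X',y')$ be any dataset with at most $n$ examples and labels in $\mathcal Y$. If $\Phi_{T'}(\theta,X',y')=\Phi_T(\theta,X,y)$ for some $T'$, then $T'=T$ and $(X',y')$ is a reordering of $(X,y)$.

Part (i) follows from Proposition 3.2 and the implicit function theorem. In part (ii), the competing inputs $X'$ are arbitrary.

**Proof roadmap.** Appendix A shows that activations can be treated as free variables. It then confines every rank defect to the space $Z$ of constant preactivation offsets that a change of data can imitate. In Appendix B, symmetry leaves four possibilities for $Z$ in each layer, and a rank count settles them. Appendix C isolates one training step by saturating the others. Appendix D shows that a competing dataset would have rationally related preactivations, and then identifies the two runs by their poles.

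## 5 Scope and conclusion

For the networks considered, lossless distillation attains the counting bound, and its cost grows linearly with the number of initializations served.

**Precision.** The results concern exact real arithmetic. The labels in Theorem 4.1(iii) may be large, and we bound neither conditioning nor running time.

**Total size.** The number of learned examples is exact. The least total number that reaches every target in one step lies between $n_*$ and $2n_*$. The upper end is tight up to an additive constant in Example E.2, but we do not locate this total for every $d$.

**Other models.** The proof uses both the oddness of tanh and its rational dependence on an exponential. Other activations, convolutional layers, mini-batches, and global uniqueness at $nd=P$ are not covered.

## Appendix A. Tanh circuits and structural rank defects

**Definition A.1.** A *tanh circuit* has known variables $\theta$, unknown variables $X\in\mathbb R^D$, and $\nu$ ordered nodes. Each node $v$ has a real polynomial $z_v(\theta,X,h)$ that involves $h_u$ only for $u<v$. The output is a real polynomial map $G(\theta,X,h)$. Substituting $h_v=\tanh z_v$ recursively turns $G$ into an analytic map $\Phi(\theta,X)$. The circuit is *regular* if the polynomials $z_v$ are linearly independent modulo constants.

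We use Theorem 3 of Ax (1971). If analytic functions $u_1,\dots,u_s$ on a connected manifold $\mathcal M$ are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(u,e^u)\ge s+\operatorname{rank}\partial u$. Consequently, if a finite tuple $\varphi$ of analytic functions has Jacobian rank $\dim\mathcal M$, then
$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(\varphi,u,e^u)\ge s+\dim\mathcal M.\tag{2}
$$
To deduce (2), complete $u$ by entries of $\varphi$ to a rational basis of their joint span modulo constants. Apply the theorem, and then discard the added exponentials.

**Lemma A.2 (Free activations).** In a regular circuit, the functions $\theta$, $X$ and $h_v=\tanh z_v$ are algebraically independent on every nonempty open set.

*Proof.* Suppose that $\theta$, $X$ and $(h_u)_{u<v}$ are algebraically independent. By regularity, the functions $(z_u)_{u\le v}$ are then linearly independent modulo constants. Apply (2) to the functions $2z_u$, with $\varphi=(\theta,X)$. The resulting field is $\mathbb C(\theta,X,(h_u)_{u\le v})$, and its transcendence degree is at least its number of generators. Induction on $v$ finishes the proof. ∎

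We may therefore work in the rational function field $\mathbb F=\mathbb C(\theta,X,h)$. Its derivations over $\mathbb C(\theta)$, written with a dot, are parametrized by $(\dot X,p)\in\mathbb F^D\times\mathbb F^\nu$ through
$$
\dot h_v=(1-h_v^2)\,p_v .
$$
Call $\zeta=p-\dot z$ the *offset*. Since $\dot z_v$ involves $p_u$ only for $u<v$, the pair $(\dot X,\zeta)$ is also a system of linear coordinates. Hence
$$
\dot G=J\dot X+S\zeta
$$
for matrices $J,S$ of polynomials in $(\theta,X,h)$.

The ordinary chain rule is the case $\zeta=0$, so $J$ evaluates to $\partial_X\Phi$. By Lemma A.2 and analyticity, $\partial_X\Phi$ has rank $r:=\operatorname{rank}_{\mathbb F}J$ almost everywhere, and never more. A rank over $\mathbb F$ can be bounded below by assigning *arbitrary* values to $h$, including $\pm1$.

Define
$$
Z=\{\zeta\in\mathbb R^\nu:\ S\zeta\in\operatorname{Range}_{\mathbb F}J\},
$$
and let $Z_{\mathbb F}$ be its $\mathbb F$-span.

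**Lemma A.3 (Two circuits).** Take two regular circuits with the same known variables, and mark the second by primes. Let $\mathcal M$ be a connected analytic submanifold of $\{(\theta,X,X'):\Phi=\Phi'\}$ of dimension $\dim\theta+D+D'-r$. Suppose that its projections to $(\theta,X)$ and $(\theta,X')$ are submersions. Put
$$
U=\{u\in\mathbb Q^\nu:\ u\cdot z\in\operatorname{span}_{\mathbb Q}(z')+\mathbb R\text{ on }\mathcal M\}.
$$
Then $U^\perp\subseteq Z$. Moreover, every derivation with $\dot G=0$ and $\zeta=0$ has $p\in Z_{\mathbb F}$.

*Proof.* By Lemma A.2, both $\mathbb F$ and $\mathbb F'$ embed in the meromorphic functions on $\mathcal M$. Modulo constants, $z$ and $z'$ span a rational space of dimension $\nu+\nu'-\dim U$. By (2),
$$
\operatorname{trdeg}(\mathbb F\mathbb F')\ge\dim\mathcal M+\nu+\nu'-\dim U.
$$
Let $\mathbb F_U\subseteq\mathbb F$ be generated by $\theta$, $G$, and the functions $u\cdot z$ and $e^{2u\cdot z}$ for integer vectors $u\in U$. Each generator is algebraic over $\mathbb F'$, so
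$$
\operatorname{trdeg}(\mathbb F\mathbb F')\le\dim\theta+D'+\nu'+\operatorname{trdeg}(\mathbb F/\mathbb F_U).
$$
Together these give $\operatorname{trdeg}(\mathbb F/\mathbb F_U)\ge D+\dim U^\perp-r$.

In characteristic zero, this degree is the dimension of the space of derivations that vanish on $\mathbb F_U$. The logarithmic derivative of $e^{2u\cdot z}=\prod_v\big(\frac{1+h_v}{1-h_v}\big)^{u_v}$ is $2u\cdot p$. Writing $V$ for the $\mathbb F$-span of $U^\perp$, that space is the left side of
$$
\{\dot G=0,\ p\in V,\ \dot z\in V\}\ \subseteq\ \{\dot G=0,\ \zeta\in V\}.
$$
The right side has dimension $D+\dim U^\perp-\operatorname{rank}[J,S|_V]$, which is at most $D+\dim U^\perp-r$. The two spaces therefore coincide, and $\operatorname{rank}[J,S|_V]=r$. The rank identity gives $U^\perp\subseteq Z$. The equality of the spaces gives the last claim. ∎

**Lemma A.4 (Defects are structural).** In a regular circuit, the linear map
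$$
A:\mathbb F^D\times Z_{\mathbb F}\ni(\dot X,p)\longmapsto(\dot G,\ \dot z\bmod Z_{\mathbb F})
$$
has rank $r$.

*Proof.* Add unknowns $s\in Z$ and replace $z_v$ by $z_v+s_v$. The new circuit is regular. Its Jacobian is $[J,S|_Z]$, which has the same range as $J$, so it has the same $r$ and the same $Z$.

Take two copies of the new circuit near a point of rank $r$. By the constant rank theorem, the nearby pairs with equal $\theta$ and equal output form a manifold as in Lemma A.3. A derivation of the original circuit with $\zeta\in Z_{\mathbb F}$ has zero offset in the new circuit once we set $\dot s=\zeta$. So $\dot G=0$ and $\zeta\in Z_{\mathbb F}$ imply $p\in Z_{\mathbb F}$, and hence $\dot z\in Z_{\mathbb F}$.

It follows that $\ker A=\{\dot G=0,\ \zeta\in Z_{\mathbb F}\}$. This space has dimension $D+\dim Z-r$. ∎

## Appendix B. Rank of the pooled gradient

The map $\Psi$ is a tanh circuit with one node for each example and each hidden neuron of each copy. It is regular, because only $z^l_{ij}$ contains the monomial $W^l_{j1}h^{l-1}_{i1}$. We call all output blocks other than the $W^1$ blocks *upper blocks*. As polynomials, they do not involve the inputs $x_i$.

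We use a standard evaluation fact. If $s$ rational functions are linearly independent over $\mathbb C(\theta)$, then evaluating them on $n$ disjoint sets of variables gives an $s\times n$ matrix of rank $\min\{s,n\}$. For $l\le L$, the entries of $\delta^l$ are linearly independent, since $\beta^l_j\neq0$ and only $\delta^l_j$ involves $h^l_j$. Stacking the $K$ copies, we obtain
$$
\operatorname{rank}\,[\delta^1_1,\dots,\delta^1_n]=\min\{Km_1,n\}.\tag{3}
$$

**Lemma B.1 (Label directions).** Under (S), put $g_l=\lfloor m_l/k\rfloor$ and
$$
n_0=K\Big(g_1+\sum_{l=2}^Lg_l(m_{l-1}+1)+m_L\Big).
$$
Then $n_0\ge Km_1$ and $n_0q\ge KP$. For $n\le n_0$, the linear map from $(c_i)_i$ to the upper blocks of $G$ is injective over $\mathbb F$.

*Proof.* Since $m_l>2k$ and $d\ge k$, we have $g_l\ge2$ and $g_lq\ge g_lk+k+d>m_l+d$. Both inequalities follow. In the second, the term $m_1d$ of $P$ is covered by $m_Lq$ if $L=1$, and by the summand $l=2$ otherwise.

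For injectivity, it suffices to take $n=n_0$ and specialize $h$. In layer $l$ of copy $\kappa$, choose $g_l$ disjoint groups of $k$ neurons. Assign $m_{l-1}+1$ examples to each group, or one example if $l=1$. For these examples:

- in copy $\kappa$, set $h^l=0$ on the group, $h^l=1$ off it, and $h^{l'}=0$ for $l'>l$;
- if $l\ge2$, let their vectors $h^{l-1}$ in copy $\kappa$ be affinely independent sign vectors;
- in all other copies, set $h^L=1$.

Give the remaining $Km_L$ examples linearly independent sign vectors as their stacked last-layer activations.

An example assigned to $(\kappa,l)$ contributes nothing to the layers below $l$, or to the hidden layers of other copies. Its $\delta^l$ is supported on its group. There it equals $k$ rows of $(W^{L+1}\cdots W^{l+1})^\top$ applied to $c_i$, and this $k\times k$ matrix is invertible over $\mathbb C(\theta)$. The remaining examples contribute only to output blocks.

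Suppose that the upper blocks vanish. Reading $b^1$, and then $(W^l,b^l)$ for $l=2,\dots,L$, forces $c_i=0$ for each assigned example. The output blocks then force $c_i=0$ for the rest. ∎

The next statement contains Proposition 3.1.

**Proposition B.2.** For the circuit $\Psi$, we have $r=\min\{KP,nq\}$. Under (H) with $nd<P$, also $Z=0$.

*Proof.* Clearly $r\le\min\{KP,nq\}$.

*Symmetry.* We may permute examples, copies, or the neurons of one layer. We may also flip a neuron by negating its incoming weights, bias, outgoing weights and activations. Each operation is a signed permutation of the variables. It acts on $z$ as it acts on $h$, and on $G$ by a signed permutation. Hence it preserves $Z$.

The flips split $Z$ into a direct sum over neurons of subspaces of $\mathbb R^n$. By the neuron and copy permutations, the summand $Z_l$ depends only on the layer. By the example permutations, $Z_l$ is one of $0$, $\mathbb R\mathbf 1$, $\mathbf 1^\perp$ and $\mathbb R^n$. Call layer $l$ *rich* if $Z_l\supseteq\mathbf 1^\perp$. Otherwise $Z_l\subseteq\mathbb R\mathbf 1$.

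Note that if $n>Km_1$, then all hidden widths exceed $q$ under either assumption.

*Case 1: $n\le Km_1$, or layer 1 is not rich.* If $n>Km_1$, then $W^1$ is injective and $\dot z_i^1=W^1\dot x_i$. Thus $\dot z\bmod Z_{\mathbb F}$ determines every difference $\dot x_i-\dot x_n$.

Suppose first that (S) holds and $n>n_0$. Restrict $A$ to $p=0$. The differences $\dot x_i-\dot x_n$ contribute rank $(n-1)d$. The upper blocks depend only on $\dot c$ and contribute at least $n_0k$. By Lemmas A.4 and B.1, $r\ge n_0q\ge KP$, as required.

Otherwise, take an element of $\ker A$ with $p=0$. Then $\dot c=0$, by Lemma B.1 under (S) and by definition under (H). The $W^1$ blocks give $\sum_i\delta_i^1\dot x_i^\top=0$. If $n\le Km_1$, then (3) gives $\dot x=0$. If $n>Km_1$, then all $\dot x_i$ are equal, and $\sum_i\delta_i^1\ne0$ again gives $\dot x=0$.

So $\ker A$ projects injectively to $Z_{\mathbb F}$. Its dimension is $nq+\dim Z-r$, so $r=nq$ and the projection is onto.

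Under (H), suppose that $Z\neq0$. Choose a nonzero $p\in Z$ supported on one neuron $(l,j)$, and lift it to $\ker A$. Column $j$ of the $W^{l+1}$ block of $\dot G$ is
$$
\sum_i\delta_i^{l+1}\big(1-(h^l_{ij})^2\big)p_i .
$$
This is a nonzero polynomial, which is a contradiction. Hence $Z=0$.

*Case 2: $n>Km_1$ and layer 1 is rich.* Now $n\ge q+2$, so
$$
(n-1)\min_{l\in[L]}m_l\ \ge\ (n-1)(q+1)\ >\ nq\ \ge\ r.\tag{4}
$$

We first show that every layer is rich. Suppose that layer $l$ is rich and layer $l+1\le L$ is not. Restrict $A$ to $\dot X=0$, with $p$ supported on layer $l$ of one copy and $\sum_ip_i=0$. The map $p\mapsto(\dot h^l_i-\dot h^l_n)_{i<n}$ is bijective, as one sees at $h=0$. The class of $\dot z$ determines every $W^{l+1}(\dot h_i^l-\dot h_n^l)$. Thus $r\ge(n-1)\min\{m_l,m_{l+1}\}$, contrary to (4).

We may therefore restrict $A$ to $\dot c=0$, arbitrary $\dot x$, and all $p$ that sum to zero over the examples at each neuron. Group the outputs as $G_0=W^1$ blocks and $G_l=(W^{l+1},b^l)$ blocks for $l\in[L]$. For $l\geq1$, $\dot G_l$ involves only $p^l,\dots,p^L$. The system is block triangular, so $r$ is at least the sum of the diagonal ranks.

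By (3), the map $\dot x\mapsto\dot G_0$ has rank $Km_1d$. The map $p^l\mapsto\dot G_l$ splits over neurons $j$. In the variables $(\dot h^l_{ij})_i$, its coefficients and those of the zero-sum constraint form the $n$ columns
$$
\Big(\delta_i^{l+1},\ \ -2h^l_{ij}\beta^l_{ij},\ \ \frac1{1-(h^l_{ij})^2}\Big).
$$
These $m_{l+1}+2$ functions are linearly independent, because the entries of $\delta^{l+1}$ are independent and neither they nor $\beta^l_j$ involve $h^l_j$. By the evaluation fact, the rank under the constraint is $\min\{n-1,m_{l+1}+1\}$. Hence
$$
r\ \ge\ Km_1d+K\sum_{l=1}^Lm_l\min\{n-1,\ m_{l+1}+1\}.
$$
By (4), none of these minima equals $n-1$. The right side is therefore $KP$. In particular, this case cannot occur when $nq<KP$. ∎

## Appendix C. From one gradient to a training run

*Proof of Proposition 3.2(1).* Dividing (1) by $\tau$ and letting $\tau\to\infty$ shows that the stacked loss gradient has generic rank $\min\{KP,nq\}$ in the data. The map $(\Phi_T-\theta)/\eta$ is analytic in all its arguments, including $\eta$. At $\eta=0$ it equals $-T$ times that gradient. So a maximal minor, evaluated at a suitable $(\theta,X,Y)$, is a nonzero analytic function of $\eta$. For $\eta$ outside its countable zero set, that minor is nonzero almost everywhere. ∎

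From now on assume (H). Write $a=(W^{L+1})^\top$, and let $e_{ti}=a_t^\top h^L_{ti}-y_i$ be the residual at time $t$. The *training circuit* has nodes $(t,i,l,j)$ for $0\le t<T$, ordered by time and then by layer. Its polynomials are $z^l_{ti}=W^l_th^{l-1}_{ti}+b^l_t$ and $G=\theta_T$. Here $\theta_t$ is the polynomial in $\theta$, $X$ and earlier activations given by the update rule.

**Freezing a step.** For each $s$, there is a sign matrix $H_s\in\{\pm1\}^{m_L\times n}$ such that $B_s=I-\eta_sH_sH_s^\top$ is invertible. The all-ones matrix works unless $\eta_s=1/(nm_L)$. In that case, any sign matrix of rank at least two works, because its Gram eigenvalues are smaller than their sum $nm_L$.

To *freeze* step $s$, specialize its last-layer activations to $H_s$. Then $\dot h^L$, $\delta^L$ and $\dot\delta^L$ vanish in that step, whatever the offset. The step leaves the hidden parameters and their derivatives unchanged. It acts on the output weights by $a\mapsto B_sa+\eta_sH_sy$ and $\dot a\mapsto B_s\dot a$.

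**Lemma C.1.** The training circuit is regular.

*Proof.* Suppose that $\sum_v\lambda_vz_v$ is constant, and let $t$ be the latest time with a nonzero coefficient.

Freeze all steps before $t$. For $l\ge2$, the variable $h^{l-1}_{ti1}$ has coefficient $\sum_j\lambda_{tilj}W^l_{j1}$, so $\lambda_{tilj}=0$. If $t=0$, only the entries of $W^1x_i+b^1$ remain, and these are independent.

If $t\ge1$, freeze only the steps before $t-1$, and put $u=h^1_{t-1,i',j}$. View the remaining $z_v$ as polynomials in $u$. The power $u^2$ occurs only in $z^1_{tij}$, $i\in[n]$, with coefficient
$$
\eta_{t-1}\,\big(e_{t-1,i'}|_{u=0}\big)\,\beta^1_{t-1,i',j}\,(x_i^\top x_{i'}+1).
$$
The residual factor is nonzero because $y_{i'}\ne0$. The factor $\beta^1$ is nonzero because $\theta_{t-1}$ is an invertible affine function of $\theta$. Hence $\sum_i\lambda_{ti1j}(x_i^\top x_{i'}+1)=0$, and these coefficients vanish too. This contradicts the choice of $t$. ∎

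The next statement contains Proposition 3.2(2).

**Proposition C.2.** The training circuit has $r=\min\{P,nd\}$, and $Z=0$ if $nd<P$.

*Proof.* Fix a real offset $\zeta$ and a time $t$, and freeze every other step. Then $\dot\theta_t=0$, and $\theta_t$ may serve as the known variable. Up to an invertible linear map, $\dot G$ is the derivative of $\sum_ie_{ti}F(x_i,1;\theta_t)$ with offset $\zeta_t$.

Substitute $a_t=\tau a$, divide the hidden-layer rows by $\tau$, and set $\tau=0$. The quantities $\dot h_{ti}$ do not involve $\tau$, while $e_{ti}$ becomes $-y_i$ and $\dot e_{ti}$ becomes $0$. What remains is the derivative of $-\sum_iy_iF(x_i,1)$. Since the labels are nonzero,
$$
\operatorname{rank}[J,S\zeta]\ \ge\ \operatorname{rank}\big[J^\Psi,\ S^\Psi(y_i\zeta_{ti})_i\big],
$$
where the superscript marks the circuit $\Psi$.

With $\zeta=0$, Proposition B.2 gives the value of $r$. If $nd<P$ and $\zeta\ne0$, choose $t$ with $\zeta_t\neq0$. The right side is then $nd+1$ by Proposition B.2, so $\zeta\notin Z$. ∎

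## Appendix D. Proof of rigidity

We prove Theorem 4.3(ii). By countability, we may fix $y$, $T$, the competing size $n'\le n$, $y'$ and $T'$. Suppose that a set of $(\theta,X)$ of positive measure has a competitor that is not a reordering.

*Step 1: an analytic family of competitors.* Let $\Theta(\theta,X)=(\theta,\Phi_T(\theta,X,y))$, and define $\Theta'$ likewise. By Proposition C.2, $\Theta$ is an immersion almost everywhere, and so is $\Theta'$ if $n'=n$.

The points where $\Theta'$ is not an immersion then have an image of zero $(P+nd)$-dimensional Hausdorff measure. If $n'<n$, the same is true of the whole image of $\Theta'$. Such sets have null preimage under $\Theta$. Therefore $n'=n$, and there are balls $O,O'$ on which $\Theta,\Theta'$ are embeddings, such that a subset of $O$ of positive measure has non-reordering competitors in $O'$.

Choose a density point belonging to this subset. The local analytic equations of $\Theta'(O')$, composed with $\Theta$, vanish on a set of positive measure near that point, and hence identically there. So $\Theta'^{-1}\circ\Theta$ is an analytic diffeomorphism on a small ball. Let $\mathcal M$ be its graph. We show that the competitor is a reordering throughout $\mathcal M$, which is a contradiction.

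*Step 2: a rational relation.* Both circuits have $r=nd$ and $Z=0$. Lemma A.3, applied in both directions, gives
$$
z'=Mz+\gamma\quad\text{on }\mathcal M,
$$
with $M$ an invertible rational matrix and $\gamma$ real. In particular, the node counts agree and $T'=T$.

*Step 3: poles.* The final output weights are a polynomial $Q_y(a,h)$ in the initial output weights and the last-layer activations alone. Dropping the superscript $L$,
$$
Q_y=a+\sum_{t,i}\eta_ty_ih_{ti}-\sum_{t,i}\eta_th_{ti}h_{ti}^\top a-\sum_{t>s}\sum_{i,i'}\eta_t\eta_sy_{i'}h_{ti}h_{ti}^\top h_{si'}+\cdots,\tag{5}
$$
where the omitted terms have degree at least four in $h$. On $\mathcal M$,
$$
Q_y(a,\tanh z)=Q_{y'}\big(a,\tanh(Mz+\gamma)\big).
$$
Let $g$ be a common denominator of the entries of $M$. Both sides are rational in $a$ and the functions $e^{2z_v/g}$, which are algebraically independent by Lemma A.2. The identity therefore holds with $z$ a free variable in $\mathbb C^\nu$.

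By the linear term of (5), $Q_y$ involves every last-layer variable. Thus the poles of the left side are exactly the hyperplanes $z_v\in\mathrm i\pi(\mathbb Z+\frac12)$, for last-layer nodes $v$. Since $M$ is invertible, the same holds on the right in the coordinates $z'=Mz+\gamma$.

Matching the families of parallel hyperplanes pairs each last-layer $z'_w$ with a distinct last-layer $z_v$, so that $z'_w=\alpha z_v+\gamma_w$. This affine map carries $\mathrm i\pi(\mathbb Z+\frac12)$ onto itself, and $\gamma_w$ is real. Hence $\alpha=\pm1$ and $\gamma_w=0$. The last-layer activations $h'$ are thus a signed permutation of the last-layer activations $h$, and $Q_y(a,h)=Q_{y'}(a,h')$ as polynomials.

*Step 4: matching examples.* Compare the terms of (5) by degree.

- In degree one, coordinate $j$ involves only neuron $j$. So the permutation preserves the neuron index.
- In degree two, $\sum\eta_th_{tij}h_{tij'}=\sum\eta_th'_{tij}h'_{tij'}$ for $j\ne j'$. So each vector $h'_{ti}$ equals $\pm h_{si'}$ for a single pair $(s,i')$.
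- The cubic term is quadratic in the vector $h_{ti}$ exactly when $t\ge1$. So time zero is matched with time zero.

Using degree one again, we obtain a permutation $\sigma$ of $[n]$ and signs $\epsilon_i$ such that
$$
z'^L_{0i}=\epsilon_i\,z^L_{0\sigma(i)},\qquad y'_i=\epsilon_i\,y_{\sigma(i)} .
$$

*Step 5: descending to the inputs.* If $L\ge2$, the first identity reads
$$
W^Lh'^{L-1}_{0i}+b^L=\epsilon_i\big(W^Lh^{L-1}_{0\sigma(i)}+b^L\big).
$$
By Step 2, all primed activations are algebraic over $\mathbb C(h)$. The entries of $\theta$ are algebraically independent over that field. Comparing their coefficients gives $\epsilon_i=1$ and $h'^{L-1}_{0i}=h^{L-1}_{0\sigma(i)}$. Since tanh is injective on $\mathbb R$, the argument repeats down to the first layer.

For every $L$, then, writing $\tilde W=(W^1,b^1)$ and $\tilde x=(x,1)$,
$$
\tilde W\big(\tilde x_i'-\epsilon_i\tilde x_{\sigma(i)}\big)=0 .
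$$
If $m_1>d$, then $\tilde W$ is generically injective.

Otherwise $n\le m_1\le d$, and we use the row space of the first-layer update, as Tansley et al. (2026) do. We have $\tilde W_T-\tilde W=\sum_iw_i\tilde x_i^\top$, where $w_i=-\sum_t\eta_te_{ti}\delta^1_{ti}$. Freezing all steps but the first and using (3) shows that the $w_i$ are generically independent. The row space is then the $n$-dimensional span of the $\tilde x_i$. It is contained in the span of the $n$ vectors $\tilde x'_i$, so the two spans agree. Generically, $\tilde W$ is injective on this span.

In both cases $\tilde x'_i=\epsilon_i\tilde x_{\sigma(i)}$ on a dense subset of $\mathcal M$, and hence on all of it. The last coordinate gives $\epsilon_i=1$. So $(X',y')$ is a reordering of $(X,y)$ throughout $\mathcal M$. ∎

## Appendix E. Sharpness

**Example E.1 (A width condition is needed).** Let $K=1$ and $m_1<d$. The upper blocks of the analytic map $\Psi$ depend on $x_i$ only through $W^1x_i$. Its rank is therefore at most $m_1d+n(m_1+k)$. This is smaller than $\min\{P,n(d+k)\}$ once $n>m_1d/(d-m_1)$ and the later layers are wide enough.

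**Example E.2 (The total $2n_*$ is needed).** Assume (S) with $d=k=K=1$, and put $\phi(x)=F(x,1;\theta)$. For almost every $\theta$, Proposition 3.1 with large $n$ shows that the $P$ coordinates of $\phi$ are linearly independent. They are analytic, so their Wronskian is nonzero at some point $x_0$.

By Rolle's theorem and continuity, on a short interval $\Omega$ around $x_0$ no nonzero combination of them has $P$ zeros, counted with multiplicity. Thus $\phi'(x_0)$, $\phi(x_0)$ and the values of $\phi$ at any $P-2$ other points of $\Omega$ are linearly independent.

One step moves $\theta$ by a combination of the vectors $\phi(x_i)$. Reaching $\theta+\phi'(x_0)$ in one step with inputs in $\Omega$ therefore takes at least $P-1$ examples in total. Theorem 4.1(iii) uses $2\lceil P/2\rceil\le P+1$.
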